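# Decentralized Caching and Group-Based Delivery with a Finite Number of Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized caching is studied when each file has only $F$ packets and the $K$ users form groups that request the same file. We ask how much the best delivery code, linear or not, loses on average relative to $F=\infty$. A scheme is proposed in which each file is partitioned only by the caches of the users that do *not* request it, and a lower bound is derived for all codes. Suppose that every user caches each packet independently with probability $p$, and that there is a fixed number $N\ge2$ of groups, each holding a positive fraction of the users. The two bounds then determine the loss up to a factor polynomial in $K$. They give its exact exponent and a threshold at $\log F\approx(K-K_{\min})h(p)$, where $K_{\min}$ is the smallest group size and $h$ is the binary entropy. Above the threshold the loss is exponentially small. Below it, every code loses $\Omega(1/\log^2F)$, and linear codes over the complex numbers lose a constant. Both bounds are proved for cache capacities that may differ between groups, and their exponents agree under an explicit condition.

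## I. Introduction

Coded caching lowers peak traffic by using the contents of user caches to serve several requests with one transmission. In the decentralized scheme of Maddah-Ali and Niesen [1], the caches are filled independently at random. Wang *et al.* [2] extended this scheme to distinct cache capacities. Mohammadi Amiri, Yang and Gündüz [3] reduced its rate when there are more users than files, by grouping the users according to their requests. For equal capacities, Yu, Maddah-Ali and Avestimehr [4] found the optimal rate with repeated requests.

These works split each file into $2^K$ subfiles and let the file size grow until all subfiles are close to their mean sizes. This is most demanding in the setting that motivates [3], where very many users download a few files. Since a repeated request adds nothing to the limiting rate in [4], one might hope that it also adds nothing to the necessary file size. We ask whether this is so. **With few files and many users, how many packets are needed for any delivery code to approach the limiting rate?**

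The closest earlier work is that of Shanmugam *et al.* [5]. For distinct requests, they show that clique cover delivery needs a number of packets exponential in the coding gain. That bound does not cover other codes. It also does not address a fixed number of files, where the gain stays bounded as $K$ grows. Delivery algorithms for finite files are proposed in [6], and the file size is reduced by changing the placement in [7], [8]. To our knowledge, no earlier result determines the file size that random placement requires under unrestricted delivery.

We show that a repeated request does cost file size, but that for equal capacities the cost falls on the *other* files. Our scheme adds arrays that are Reed–Solomon encoded along different axes. For two groups of equal size and capacity, its threshold is the square root of the file size at which typical subfiles in [1], [3], [4] become nonempty.

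The lower bound starts from the usual entropy formulation of index coding [9] and borrows two ideas from circuit complexity. One is Razborov's argument that submodular complexity measures cannot be large [10]. The other is Berkowitz's simulation of negations on a slice of the cube [11]. The bound for complex linear codes uses a block version of Forster's scaling [12].

Section II gives the model. Section III presents the scheme and the lower bound, and Section IV derives the threshold. Section V concludes, and the proofs are in the Appendices.

*Notations:* $[i:j]=\{i,\dots,j\}$ and $(x)^+=\max\{x,0\}$. Logarithms are to base two. A set function $\lambda$ is submodular if $\lambda(A\cap B)+\lambda(A\cup B)\le\lambda(A)+\lambda(B)$ for all $A,B$.

## II. System Model

A server is connected to $K$ users by an error-free shared link. Files that nobody requests play no role, so $W_1,\dots,W_N$ denote the requested files. Each consists of $F$ packets, and all packets are independent and uniform on a finite alphabet $\mathcal X$. The $K_n\ge1$ users that request $W_n$ form the group $\mathcal G_n$.

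In the placement phase, each user in $\mathcal G_n$ caches each packet with probability $p_n$, independently of everything else. The groups are ordered so that $0<p_1\le\dots\le p_N<1$. We write
$$q_n=1-p_n,\qquad r_n=q_n/p_n,\qquad \pi_n=q_1\cdots q_n,$$
with $r_{N+1}=0$ and $\pi_0=1$. Everyone knows which packets each user has cached.

**Definition 1.** A delivery code for a given placement is a function $X$ of the files such that every user recovers its request from $X$ and its cache. If $X$ takes $|\mathcal X|^{RF}$ values, the code has rate $R$. The infimum of $R$ over all codes and all alphabets is denoted by $R^*$.

Thus the packets may be arbitrarily long, and the delivery phase may subdivide them. Only the placement is limited to $F$ packets per file.

**Definition 2.** The *excess rate* is
$$\Delta=\mathbb E[R^*]-R_\infty,\qquad R_\infty=\sum_{n=1}^N\pi_n,$$
where the expectation is over the placement.

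The value $R_\infty$ is the rate of [4] for equal capacities, and that of [2] for distinct requests.

For a set of users $\mathcal K$, the *pattern* of a packet on $\mathcal K$ is the set of users in $\mathcal K$ that cache it. Let $\mu_{\mathcal K}(T)$ be the probability of pattern $T$. Our bounds are stated in terms of
$$\Gamma(\mathcal K)=\sum_{T\subseteq\mathcal K}\min\Big\{\mu_{\mathcal K}(T),\sqrt{\mu_{\mathcal K}(T)/F}\Big\},\qquad \Gamma_n=\Gamma([1:K]\setminus\mathcal G_n).\tag{1}$$
This measures the total fluctuation of the subfile sizes, relative to $F$, when a file is partitioned by the users in $\mathcal K$.

## III. Group-Based Delivery with Finite Files

### A. The Proposed Scheme

**Subfiles:** For $T\subseteq[1:K]\setminus\mathcal G_n$, let $W_{n,T}$ consist of the packets of $W_n$ whose pattern outside $\mathcal G_n$ is $T$.

Regard packets as elements of a field $\mathbb F$ with at least $\max\{K,2F\}$ elements. Fix an $F\times F$ Cauchy matrix, so that every square submatrix is invertible. The $i$-th *parity* of a subfile is the combination of its packets with coefficients from row $i$. It is zero if $i>F$.

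**Example 1.** Let $\mathcal G_1=\{1,2\}$ and $\mathcal G_2=\{3,4\}$. Let $a_j$ be a parity of $W_{1,\{j\}}$ and $b_i$ a parity of $W_{2,\{i\}}$. The array
$$\begin{pmatrix}a_3+b_1&a_4+b_1\\ a_3+b_2&a_4+b_2\end{pmatrix}$$
is determined by three of its entries. User 1 knows $b_1$ and reads $a_3,a_4$ from the first row. User 3 knows $a_3$ and reads $b_1,b_2$ from the first column. Users 2 and 4 proceed likewise. The parities $a_3,a_4$ were formed without regard to the caches of users 1 and 2. ∎

**Delivery phase:** Arrange the users of $\mathcal G_n$ on a circle. Rotation divides the subsets of $\mathcal G_n$ into orbits. An orbit $O$ contains at most $K_n$ sets, and every user of $\mathcal G_n$ belongs to the same number $t(O)$ of them. Let $C(O)\subseteq\mathbb F^O$ be a Reed–Solomon code of dimension $t(O)$.

A *block* has a shape $(O_1,\dots,O_N)$, consisting of one orbit for each group, and a depth $j\in[1:N]$. It contains arrays $Y_1,\dots,Y_j$ indexed by $O_1\times\dots\times O_N$. A line parallel to axis $n$ is specified by sets $T_m\in O_m$ for $m\ne n$. On this line, $Y_n$ is the codeword of $C(O_n)$ that encodes the next $t(O_n)$ unused parities of $W_{n,T}$, where $T=\bigcup_{m\neq n}T_m$.

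Let $\mu(O)$ denote the probability of any one pattern in the orbit $O$.

> **Algorithm 1.**
>
> **Part 1.** For every shape and every depth $j$, draw an independent Poisson number of blocks with mean $F(r_j-r_{j+1})\prod_{m=1}^N\mu(O_m)$. For each block, send the coordinates of $Y_1+\dots+Y_j$ in a basis of
> $$\sum_{n=1}^j\mathbb F^{O_1}\otimes\dots\otimes C(O_n)\otimes\dots\otimes\mathbb F^{O_N}.\tag{2}$$
>
> **Part 2.** Consider each user and each subfile of its request. If the user lacks $B$ packets of the subfile, and Part 1 used $S$ of its parities, send $(B-S)^+$ of the missing packets uncoded.

**Delivery rate analysis:** The following theorem is proved in Appendix A.

**Theorem 1.** *For all $F$, all group sizes and all $p_1\le\dots\le p_N$,*
$$0\le\Delta\le\sum_{n=1}^NK_n\sqrt{K_n+1}\;\Gamma_n\le2K^{3/2}\max_n\Gamma_n .$$

**Comparison with the state-of-the-art:** For a common caching probability $p$, the coded delivery procedures of [1], [3], [4] use subfiles whose typical mean size is about $F2^{-Kh(p)}$. The corresponding size for $W_n$ in Algorithm 1 is about $F2^{-(K-K_n)h(p)}$.

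### B. Lower Bound on the Excess Rate

The next theorem applies to every code in Definition 1. It is proved in Appendix B.

**Theorem 2.** *The bound*
$$\Delta\ge\frac{\gamma\,\Gamma(\mathcal K)}{128\,(|\mathcal K|+1)^2}$$
*holds in each of the following cases.*

*(a) $K_N\ge2$, the set $\mathcal K$ is disjoint from $\mathcal G_N$ and omits at least one user of every other group, and $\gamma=p_N\pi_N$.*

*(b) All $p_n$ equal $p$, the set $\mathcal K$ is disjoint from two of the groups, and $\gamma=p(1-p)$.*

Case (a) concerns two users with the same request. A near-optimal code must combine packets that only the first lacks with packets that only the second lacks, as the within-group XORs of [3] do. The proof shows that any imbalance between these two kinds of packets, within a pattern on $\mathcal K$, costs rate.

**Remark 1.** If capacities also differ within a group, let $p_n$ be the smallest caching probability in $\mathcal G_n$. Theorem 1 still holds, since the other users can discard packets at random. Theorem 2 applies after removing the users that exceed the minimum of their group.

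## IV. The File Size Threshold

Fix $N\ge2$ and $p_1,\dots,p_N$. Let $K\to\infty$ with
$$K_n/K\to\alpha_n>0,\qquad(\log F)/K\to\beta\in[0,\infty).\tag{3}$$
Define
$$e_n(\beta)=\max_{0\le s\le1/2}\Big\{s\beta-\sum_{m\ne n}\alpha_m\log\big(p_m^{1-s}+q_m^{1-s}\big)\Big\},\qquad\beta^*=\sum_{m<N}\alpha_mh(p_m).$$
The exponents of our two bounds agree under the condition
$$\alpha_N\le\alpha_n\quad\text{and}\quad|p_N-\tfrac12|\ge|p_n-\tfrac12|\qquad\text{for all }n.\tag{4}$$
For equal capacities, (4) always holds once the smallest group is labelled $N$. In that case $\beta^*=(1-\min_n\alpha_n)h(p)$. The two corollaries below are proved in Appendix C.

**Corollary 1.** *Under (3),*
$$2^{-Ke_N(\beta)-o(K)}\le\Delta\le2^{-K\min_ne_n(\beta)+o(K)},$$
*and $e_N(\beta)>0$ exactly when $\beta>\beta^*$. If (4) holds, then*
$$\lim_{K\to\infty}-\frac1K\log\Delta=e_N(\beta).$$
*If $\beta<\beta^*$, then, with or without (4), $\Delta\ge c/\log^2(2F)$ for some constant $c>0$ and all large $K$.*

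For example, take $N$ groups of equal size and $p=1/2$. Up to a factor polynomial in $K$, Theorems 1 and 2 give an excess rate of
$$\min\Big\{1,\sqrt{2^{K(1-1/N)}/F}\Big\}.$$

The saving from grouping disappears for the worst demand, even with only two files.

**Corollary 2.** *Let $K\ge3$ users cache with a common probability $p=1-q$ from a library of $N_0\ge2$ files. Let $\bar R$ be the maximum of $\mathbb E[R^*]$ over all demands. Then, for every $F$,*
$$\frac{pq^2}{400K^2}\,\Gamma([1:K])\le\bar R-\sum_{n=1}^{\min\{N_0,K\}}q^n\le2K^{3/2}\,\Gamma([1:K]).$$

Below the threshold, Corollary 1 still allows $\Delta$ to vanish slowly. We can rule this out for linear codes over $\mathbb C$. In such a code, packets lie in $\mathbb C^\ell$ for an arbitrary $\ell$, and $X$ consists of $RF\ell$ linear forms in the files. Clique cover delivery and Algorithm 1 can both be carried out over $\mathbb C$. Let $\Delta_{\mathbb C}$ be the excess rate of the best such code. The following theorem is proved in Appendix D.

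**Theorem 3.** *Assume (3). If $\beta<\beta^*$, then $\liminf\Delta_{\mathbb C}>0$. If $\beta>\beta^*$ and (4) holds, then $\Delta_{\mathbb C}\to0$ exponentially in $K$.*

**Remark 2.** In [3], a user caches a uniformly random subset of each file of exactly the prescribed size. Adding or removing one cached packet changes $R^*$ by at most $1/F$. When the numbers $p_nF$ are integers, coupling the two placements therefore changes $\mathbb E[R^*]$ by at most $KN/(2\sqrt F)$. Since $e_n(\beta)<\beta/2$ for $\beta>0$, the exponents in Corollary 1 also hold for that placement when $\beta>0$.

## V. Conclusions

For equal capacities and a fixed number of large groups, we have found the exponent of the rate loss caused by finite files, with no restriction on the delivery code. A file need not be partitioned by the caches of its own requesters. The caches of the remaining users force an exponential number of packets if the loss is to be exponentially small.

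Two questions remain open. Below the threshold, we have proved a constant loss only for complex linear codes, and we do not know whether other codes can make the loss tend to zero. We have also not determined the exponent for general distinct capacities, when (4) fails or capacities vary within a group.

## Appendix A: Proof of Theorem 1

The inequality $\Delta\ge0$ follows from (7) in Appendix B. We analyze Algorithm 1.

*Decoding.* Consider a user $k\in\mathcal G_n$ and a block of depth $j\ge n$. Take an index $(T_1,\dots,T_N)$ with $k\in T_n$. For $m\ne n$, the entry of $Y_m$ at this index depends on a subfile $W_{m,T}$ with $T\supseteq T_n$, which user $k$ has cached. The user can therefore extract the entry of $Y_n$ from the sum.

This gives $t(O_n)$ entries on every line parallel to axis $n$, and these determine the codeword on that line. Hence the user learns all parities of $W_n$ used in Part 1. After Part 2, each subfile has at most as many unknown packets as parities used, and the Cauchy property determines these packets.

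*Part 1.* Summing over the orbits of group $m$ gives
$$\sum_O|O|\,\mu(O)=1,\qquad\sum_Ot(O)\mu(O)=p_m.\tag{5}$$
The quotient of the full array space by (2) is $\bigotimes_{m\le j}\big(\mathbb F^{O_m}/C(O_m)\big)\otimes\bigotimes_{m>j}\mathbb F^{O_m}$. So (2) has dimension
$$\prod_m|O_m|-\prod_{m\le j}\big(|O_m|-t(O_m)\big)\prod_{m>j}|O_m|.$$
By (5), the mean rate of Part 1 is
$$\sum_{j=1}^N(r_j-r_{j+1})(1-\pi_j)=\sum_{j=1}^Nr_j(\pi_{j-1}-\pi_j)=R_\infty.$$

*Part 2.* Fix $k\in\mathcal G_n$ and a pattern $T$ outside $\mathcal G_n$, of probability $x$. The number $B$ of packets of $W_{n,T}$ that user $k$ lacks is binomial with mean $Fq_nx$.

The pattern $T$ determines the orbits $O_m$ for $m\ne n$, and one line in each block with these orbits. Hence $S=\sum_Ot(O)P_O$, where $O$ runs over the orbits of group $n$, and the $P_O$ are independent Poisson variables with means $Fr_n\mu(O)x$. By (5),
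$$\mathbb ES=Fq_nx=\mathbb EB,\qquad\operatorname{Var}S\le K_n\mathbb ES.$$
Since $B$ and $S$ are independent,
$$\mathbb E(B-S)^+\le\min\big\{\mathbb EB,\sqrt{\operatorname{Var}(B-S)}\big\}\le\sqrt{K_n+1}\,\min\{Fx,\sqrt{Fx}\}.$$
Sum over $T$, $k$ and $n$, and divide by $F$. Every outcome of the Poisson draws gives a valid code, so the resulting mean rate bounds $\mathbb E[R^*]$. ∎

## Appendix B: Proof of Theorem 2

### 1) Two lemmas on submodular functions

The *atoms* of sets $A_1,\dots,A_\kappa$ in a finite ground set are the classes of points that belong to exactly the same sets. We repeatedly use the following fact: if $\nu$ is nonnegative and submodular, then both $\nu(A\cap B)$ and $\nu(A\cup B)$ are at most $\nu(A)+\nu(B)$.

The first lemma is Razborov's argument [10], included for completeness.

**Lemma 1.** *Let $\nu$ be nonnegative and submodular on the subsets of $L$, and let $A_1,\dots,A_\kappa\subseteq L$. Put*
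$$\sigma=\nu(\emptyset)+\nu(L)+\sum_{k=1}^\kappa\big[\nu(A_k)+\nu(A_k^c)\big].$$
*Then $\nu(Y)\le2\sigma$ for every union of atoms $Y$.*

*Proof.* Let $m_k$ be the mean of $\nu$ over a uniformly random union of atoms of $A_1,\dots,A_k$. Thus $m_0=(\nu(\emptyset)+\nu(L))/2$.

Take independent uniform unions $G,G'$ for $A_1,\dots,A_{k-1}$, and write $A=A_k$. Both $(G\cap A)\cup(G'\cap A^c)$ and $(G\cup A)\cap(G'\cup A^c)$ are uniform unions for $A_1,\dots,A_k$. Therefore
$$\begin{aligned}2m_k&\le\mathbb E\big[\nu(G\cap A)+\nu(G'\cap A^c)+\nu(G\cup A)+\nu(G'\cup A^c)\big]\\&\le2m_{k-1}+\nu(A)+\nu(A^c).\end{aligned}$$
Hence $m_\kappa\le\sigma/2$.

Now let $G$ be a uniform union for all $\kappa$ sets, and let $G'$ be the complement of the symmetric difference of $G$ and $Y$. Then $Y=(G\cap G')\cup(G^c\cap G'^c)$. Each of $G,G',G^c,G'^c$ is uniform, so $\nu(Y)\le4m_\kappa$. ∎

Decodability will control the sets $A_k$ but not their complements. The next lemma removes the need for complements.

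**Lemma 2.** *Let $\lambda$ be submodular on the subsets of $\Omega$, with $\lambda(\emptyset)=0$. Let $D$ be an additive set function with $|D(A)|\le\lambda(A)$ for all $A$. For any $A_1,\dots,A_\kappa\subseteq\Omega$,*
$$\sum_{\text{atoms }C}|D(C)|\le16(\kappa+1)\Lambda,\qquad\Lambda=\lambda(\Omega)+\sum_{k=1}^\kappa\lambda(A_k).$$

*Proof.* Let $E_w$ be the set of points that lie in at least $w$ of the sets. Define $E_w^k$ in the same way with $A_k$ omitted. We first show that
$$\sum_{w\ge0}\lambda(E_w)\le\Lambda,\qquad\sum_{w\ge0}\lambda(E_w^k)\le\Lambda.\tag{6}$$
Repeatedly replace two incomparable sets of the family by their union and intersection. This preserves the multiplicity of every point and does not increase the sum of $\lambda$. It strictly increases the sum of the squared sizes, so it ends with the chain $E_1,\dots,E_\kappa$. Adding $E_0=\Omega$ proves the first inequality. The second follows in the same way, since $\lambda\ge0$.

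For $w\in[0:\kappa]$, let $L_w=E_w\setminus E_{w+1}$. The function $\nu_w(Y)=\lambda(Y\cup E_{w+1})$ is nonnegative and submodular on the subsets of $L_w$. Observe that
$$(L_w\setminus A_k)\cup E_{w+1}=E_w^k,\qquad(L_w\cap A_k)\cup E_{w+1}=(A_k\cap E_w)\cup E_{w+1}.$$
Consequently,
$$\nu_w(L_w\setminus A_k)=\lambda(E^k_w),\qquad\nu_w(L_w\cap A_k)\le\lambda(A_k)+\lambda(E_w)+\lambda(E_{w+1}).$$
Let $\sigma_w$ be the quantity in Lemma 1 for $\nu_w$ and the sets $L_w\cap A_k$. By (6),
$$\sum_{w=0}^\kappa\sigma_w\le2\Lambda+\kappa\Lambda+(\kappa+1)\Lambda+2\kappa\Lambda\le4(\kappa+1)\Lambda.$$

Every atom lies in one $L_w$. Let $Y^+$ and $Y^-$ be the unions of the atoms in $L_w$ on which $D$ is positive and negative, respectively. Then
$$\sum_{C\subseteq L_w}|D(C)|=D(Y^+\cup E_{w+1})-D(Y^-\cup E_{w+1})\le\nu_w(Y^+)+\nu_w(Y^-)\le4\sigma_w.$$
Summing over $w$ finishes the proof. ∎

### 2) The entropy function of a code

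Fix a placement and a code of rate $R$. Let $V_n$ be the set of packet positions of $W_n$, and let $V=\bigcup_nV_n$. Let $\bar Z_k\subseteq V$ be the positions that user $k$ has not cached. Write $W_A$ for the packets at the positions in $A$, and define
$$f(A)=H(X\mid W_{V\setminus A})/\log|\mathcal X|.$$
This function is nondecreasing, with $f(\emptyset)=0$ and $f(V)\le RF$. It is submodular, because $H(X,W_{V\setminus A})$ is submodular in $A$ and the packets are independent.

Suppose that $k\in\mathcal G_n$ and $A\subseteq\bar Z_k$. Then $X$ and $W_{V\setminus A}$ determine $W_n$, so $f(A)=|A\cap V_n|+f(A\setminus V_n)$. Apply this identity and monotonicity in turn to users $k_1,\dots,k_j$ from distinct groups $n_1,\dots,n_j$. For every $A\subseteq V$ we obtain
$$f(A)\ge\sum_{i=1}^j\big|A\cap V_{n_i}\cap\bar Z_{k_1}\cap\dots\cap\bar Z_{k_i}\big|+f\Big(A\cap\bigcap_{i\le j}(\bar Z_{k_i}\setminus V_{n_i})\Big).\tag{7}$$

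Call $RF-\Xi$ a *slack term* if $\Xi$ depends only on the placement and $\mathbb E\Xi=FR_\infty$. Taking $A=V$ and the groups in the order $1,\dots,N$ in (7) shows that one such term is nonnegative for every code. Hence $\Delta\ge0$.

In each case of the theorem, we will find a submodular function $g$ with $g(\emptyset)=0$, and sets $I,I'$ such that $g(A)\ge\max\{|A\cap I|,|A\cap I'|\}$. We then put
$$\lambda(A)=g(A)-\frac{|A\cap I|+|A\cap I'|}2,\qquad D(A)=\frac{|A\cap I|-|A\cap I'|}2.\tag{8}$$
These satisfy the hypotheses of Lemma 2. We will apply it on a set $\Omega$, with $A_k=\Omega\cap\bar Z_k$ for $k\in\mathcal K$ and $\kappa=|\mathcal K|$.

### 3) Case (a)

Choose distinct users $a,b\in\mathcal G_N$. On the subsets of $V_N$, take $g=f$, $I=V_N\cap\bar Z_a$ and $I'=V_N\cap\bar Z_b$. The required lower bound on $g$ follows from (7).

Choose $k_i\in\mathcal G_i\setminus\mathcal K$ for each $i<N$, and set
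$$\Omega=V_N\cap\bar Z_{k_1}\cap\dots\cap\bar Z_{k_{N-1}}.$$
By (7) with $A=V$,
$$\lambda(\Omega)\le RF-\sum_{i<N}|V_i\cap\bar Z_{k_1}\cap\dots\cap\bar Z_{k_i}|-\frac{|\Omega\cap I|+|\Omega\cap I'|}2.$$
The subtracted terms have means $F\pi_1,\dots,F\pi_N$, so the right side is a slack term.

For $k\in\mathcal K\cap\mathcal G_i$, define $\Omega_k$ like $\Omega$, with $k$ in place of $k_i$. Then $\lambda(\Omega_k)$ is also at most a slack term. Since $A_k=\Omega\cap\Omega_k$, the value $\lambda(A_k)$ is at most a sum of two slack terms.

### 4) Case (b)

Write $q=1-p$. Relabel the groups so that $\mathcal K$ avoids $\mathcal G_1$ and $\mathcal G_2$, and choose $a\in\mathcal G_1$ and $b\in\mathcal G_2$. Set
$$\Omega=V_1\cup V_2,\qquad Q=(\bar Z_a\cap\bar Z_b)\setminus\Omega,\qquad g(A)=f(A\cup Q)-f(Q)\quad(A\subseteq\Omega),$$
$$I=(V_1\cap\bar Z_a)\cup(V_2\cap\bar Z_a\cap\bar Z_b),\qquad I'=(V_2\cap\bar Z_b)\cup(V_1\cap\bar Z_a\cap\bar Z_b).$$
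Applying (7) to $A\cup Q$ in the orders $(a,b)$ and $(b,a)$ gives the required lower bound on $g$.

We have $g(\Omega)\le RF-f(Q)$. By (7), $f(Q)$ is at least a count with mean $F\sum_{n=3}^Nq^n$. Both $|I|$ and $|I'|$ have mean $F(q+q^2)$. So $\lambda(\Omega)$ is at most a slack term.

For $k\in\mathcal K\cap\mathcal G_m$, let $Q_k=(Q\cap\bar Z_k)\setminus V_m$. Submodularity, monotonicity and (7) give
$$g(A_k)\le f(A_k\cup Q_k)-f(Q_k)\le f(\bar Z_k\setminus V_m)-f(Q_k)\le RF-|V_m\cap\bar Z_k|-f(Q_k).$$
Here $|V_m\cap\bar Z_k|$ has mean $Fq$. By (7), $f(Q_k)$ is at least a count with mean $F\sum_{n=4}^Nq^n$. Both $|A_k\cap I|$ and $|A_k\cap I'|$ have mean $F(q^2+q^3)$. So $\lambda(A_k)$ is also at most a slack term.

### 5) Averaging over the placement

In both cases, $\Lambda$ is bounded by a sum of at most $2\kappa+1$ slack terms. Neither $D$ nor the counts $\Xi$ depend on the code. We may therefore replace $R$ by $R^*$ in the bound from Lemma 2 and take expectations:
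$$\mathbb E\sum_{T\subseteq\mathcal K}|D(C_T)|\le32(\kappa+1)^2F\Delta.\tag{9}$$
Here $C_T$ is the set of positions in $\Omega$ with pattern $T$ on $\mathcal K$.

The variable $2D(C_T)$ is a sum of $F$ independent symmetric variables with values in $\{0,\pm1\}$. In case (b), this is seen by pairing the $i$-th packets of $W_1$ and $W_2$. Put $x=\gamma\mu_{\mathcal K}(T)\le1/4$. The variance $v$ of the sum is $2Fx$ in case (a) and $2Fx(1-x)$ in case (b), so $v\ge Fx$. Its fourth moment is at most $v+3v^2$. Hölder's inequality gives
$$\mathbb E|2D(C_T)|\ge\frac{v^{3/2}}{\sqrt{v+3v^2}}\ge\frac12\min\{v,\sqrt v\}\ge\frac{\gamma F}2\min\Big\{\mu_{\mathcal K}(T),\sqrt{\mu_{\mathcal K}(T)/F}\Big\}.$$
The left side of (9) is thus at least $\gamma F\,\Gamma(\mathcal K)/4$, which proves the theorem. ∎

## Appendix C: Proofs of the Corollaries

The function $\phi(x)=\min\{x,\sqrt{x/F}\}$ satisfies $y\phi(x)\le\phi(yx)\le\sqrt y\,\phi(x)$ for $0\le y\le1$. Hence
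$$\Gamma(\mathcal K)\le\Gamma(\mathcal K\cup\{k\})\le\sqrt2\,\Gamma(\mathcal K).\tag{10}$$

*Corollary 1.* Take $\mathcal K$ as large as Theorem 2(a) allows. By (10), $\Gamma(\mathcal K)\ge2^{-N/2}\Gamma_N$. The two bounds on $\Delta$ therefore follow once we show that $\Gamma_n=2^{-Ke_n(\beta)+o(K)}$.

Group the patterns in (1) by the fraction $x_m$ of each $\mathcal G_m$, $m\neq n$, that they contain. Put $u_m(x)=-x\log p_m-(1-x)\log q_m$. There are polynomially many classes, so the standard estimates for binomial coefficients give
$$\lim-\frac1K\log\Gamma_n=\min_x\max_{0\le s\le1/2}\Big\{s\beta+\sum_{m\ne n}\alpha_m\big[(1-s)u_m(x_m)-h(x_m)\big]\Big\}.$$
The expression is convex in $x$ and affine in $s$, so the minimum and maximum may be exchanged. The minimum of the $m$-th bracket is $-\log(p_m^{1-s}+q_m^{1-s})$. The limit is therefore $e_n(\beta)$.

The function maximized in $e_N(\beta)$ is concave in $s$, vanishes at $s=0$, and has slope $\beta-\beta^*$ there. So $e_N(\beta)>0$ exactly when $\beta>\beta^*$. The quantity $\log(p^{1-s}+(1-p)^{1-s})$ is nonnegative and nonincreasing in $|p-\frac12|$. Hence (4) implies $e_N=\min_ne_n$.

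If $0<\beta<\beta^*$, the law of large numbers shows that a random pattern has $\mu_{\mathcal K}(T)\le1/F$ with probability tending to one. Then $\Gamma(\mathcal K)\to1$ and $K=O(\log F)$. If $\beta=0$, take instead a subset $\mathcal K$ of $\mathcal G_1$ of size $\lceil\log F/\log(1/\max\{p_1,q_1\})\rceil$. This is admissible for large $K$ and has $\Gamma(\mathcal K)=1$. In both cases, Theorem 2(a) gives the last claim. ∎

*Corollary 2.* The upper bound follows from Theorem 1 and (10), since no demand has more than $N=\min\{N_0,K\}$ groups.

If $N\ge3$, take a demand with $N$ groups, two of which are single users, and apply Theorem 2(b) with $|\mathcal K|=K-2$. If $N=2$, take $K_2=2$ and apply Theorem 2(a) with $|\mathcal K|=K-3$. In both cases $\gamma\ge pq^2$ and $\Gamma(\mathcal K)\ge2^{-3/2}\Gamma([1:K])$. Finally, $128\cdot2^{3/2}<400$. ∎

## Appendix D: Proof of Theorem 3

The second assertion follows by running Algorithm 1 over $\mathbb C$ and using the exponents found in Appendix C. We prove the first.

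Write a linear code as $X=\sum_{e\in V}G_eW_e$, where each $G_e$ has $\ell$ columns. Let $\ell f(A)$ be the rank of the columns belonging to $A$. This $f$ has all the properties used in Appendix B. We keep the notation of case (a), with $\mathcal K$ as large as allowed. Put
$$P=(\Omega\cap I)\setminus I',\qquad P'=(\Omega\cap I')\setminus I,\qquad J=\Omega\cap I\cap I'.$$

*A linear map between $P$ and $P'$.* Let $\mathcal C$ be the space of vectors $(x_e)_{e\in P\cup P'}$ for which $\sum_eG_ex_e$ lies in the span of the columns of $J$. The columns of $P\cup J$ are independent, and so are those of $P'\cup J$. Hence $\mathcal C$ is the graph of an injective linear map from a subspace of $(\mathbb C^\ell)^P$ to $(\mathbb C^\ell)^{P'}$.

Let $B_k=A_k\cap(P\cup P')$. The linear relations among the columns of $B_k\cup(A_k\cap J)$ project injectively into $\mathcal C$. So the vectors of $\mathcal C$ supported on $B_k$ form a space of dimension at least
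$$\ell\big(|B_k|+|A_k\cap J|-f(A_k)\big)=\ell\big(|B_k|/2-\lambda(A_k)\big).\tag{11}$$

Add $n_0=\big||P|-|P'|\big|$ dummy positions to the smaller of $P$ and $P'$. By (8), $n_0=2|D(\Omega)|\le2\lambda(\Omega)$. Extend the map to a bijection, and let $\mathcal C$ now denote its graph. This is the row space of a matrix $M=[\,\mathrm{Id}\mid\Theta\,]$ with $\Theta$ invertible. The bound (11) still holds, and it is preserved by a change of basis within each packet.

*Scaling.* For an invertible block-diagonal matrix $U$ with $\ell\times\ell$ blocks, define
$$\varphi(U)=\ln\det(MUU^*M^*)-\tfrac12\ln\det(UU^*).$$
Positive definite matrices satisfy $\det(S_1+S_2)\ge\sqrt{\det S_1\det S_2}$. Applying this to the two halves of $M$ gives $\varphi\ge\ln|\det\Theta|$.

Let $\Pi$ be the orthogonal projector onto the row space of $MU$. Let $\Psi$ be the block-diagonal part of $\Pi-\frac12\mathrm{Id}$, whose eigenvalues lie in $[-\frac12,\frac12]$. We use $\ln\det S\le\operatorname{tr}(S-\mathrm{Id})$ for positive definite $S$, and $e^y-1\le y+y^2$ for $|y|\le1$. With $\|\cdot\|$ denoting the Frobenius norm,
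$$\varphi(Ue^{-\Psi/4})-\varphi(U)\le\operatorname{tr}\big[\Pi(e^{-\Psi/2}-\mathrm{Id})\big]+\tfrac14\operatorname{tr}\Psi\le-\tfrac14\|\Psi\|^2.$$
Thus $\Psi\to0$ along a minimizing sequence for $\varphi$.

For every projector in this sequence, the principal submatrix on $B_k$ has eigenvalue one with multiplicity at least (11). Passing to a convergent subsequence, we obtain a projector $\Pi$ whose blocks satisfy
$$\Pi_{ee}=\tfrac12\mathrm{Id},\qquad\sum_{e,e'\in B_k}\|\Pi_{ee'}\|^2\ge\ell\big(|B_k|/2-\lambda(A_k)\big).$$
Put $\omega(e,e')=\|\Pi_{ee'}\|^2/\ell$. These weights are symmetric, and $\Pi^2=\Pi$ gives $\sum_{e'}\omega(e,e')=1/2$. Consequently,
$$\sum_{e'\ne e}\omega(e,e')=\frac14,\qquad\sum_{e\in B_k,\ e'\notin B_k}\omega(e,e')\le\lambda(A_k).\tag{12}$$

*Isolated packets.* Fix $\delta\in(0,1/2)$. Call a packet of $W_N$ *isolated* if its pattern on $\mathcal K$ differs in more than $\delta\kappa$ users from the pattern of every other packet of $W_N$. Let $n_1$ be the number of isolated packets in $P\cup P'$.

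An isolated packet is separated from every other non-dummy position by more than $\delta\kappa$ of the sets $B_k$. The total weight from other positions to dummy positions is at most $n_0/4$. Summing (12) over $k$ gives
$$\sum_{k\in\mathcal K}\lambda(A_k)\ge\frac{\delta\kappa}2\cdot\frac{n_1-n_0}4,\qquad\text{so}\qquad n_1\le2\lambda(\Omega)+\frac8{\delta\kappa}\sum_{k\in\mathcal K}\lambda(A_k).$$

Let $\theta$ be the probability that a given packet is isolated. Isolation is independent of membership in $P\cup P'$, so $\mathbb En_1=2\gamma\theta F$. Bound each $\lambda$ by slack terms, take the infimum over linear codes, and average. This yields
$$2\gamma\theta\le(2+16/\delta)\,\Delta_{\mathbb C}.\tag{13}$$

Finally, let $\varepsilon=(\beta^*-\beta)/3$ and $\rho=\max_n\max\{r_n,1/r_n\}$. With probability tending to one, a packet's pattern has probability at most $2^{-K(\beta^*-\varepsilon)}$. The patterns within distance $\delta\kappa$ of it then have total probability at most
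$$2^{-K(\beta^*-\varepsilon-h(\delta)-\delta\log\rho)}.$$
Choose $\delta$ with $h(\delta)+\delta\log\rho<\varepsilon$. A union bound over the other $F-1$ packets gives $\theta\to1$, and (13) completes the proof. ∎
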